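\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\saw}{\mathsf s}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\sym}{sym}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumptions}
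\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[The cost of crack area for structured deformations]{The cost of crack area in the periodic homogenization of structured deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The homogenization theorem of Amar, Matias, Morandotti, and Zappale for structured deformations puts no price on the area of the jump set. We estimate how much the homogenized energy increases when a unit of area costs $\delta\eps$, where $\eps$ is the period. If the bulk density is convex in the gradient and the densities have regularity of order $\alpha\in[1,2]$, the increase is $O(\delta^{\alpha/(\alpha+2)})$ in all dimensions. Examples with quadratic growth show that this exponent is optimal, for a fixed medium in dimension $N\geq3$ and uniformly over the media if $N=2$. For $N\geq 3$, further smoothness does not help: in a scalar isotropic laminate the optimal slip planes can be forced to twist, and the increase is then exactly of order $\delta^{1/2}$. Without convexity there is no algebraic rate in general: in a planar vectorial example with $\alpha=2$, the increase tends to zero but is at least $c|\log\delta|^{-6}$.
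\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A solid can accommodate a macroscopic strain by stretching smoothly or by slipping and separating along many small surfaces. Effective theories replace these surfaces by a continuous density. This is accurate when new surface is cheap, and it is natural to ask how cheap it has to be. In a composite the answer depends on the microstructure, because the surfaces have to follow the stress inside each cell.

The structured deformations of Del Piero and Owen \cite{DPO} keep track of both mechanisms. In the variational setting of Choksi and Fonseca \cite{CF}, they are pairs
\[
(g,G)\in SD_p(\Omega)\coloneqq SBV(\Omega;\R^d)\times L^p(\Omega;\R^{d\times N}),\qquad p>1,
\]
where $g$ is the macroscopic deformation, $G$ records the smooth submacroscopic changes, and $\nabla g-G$ records the slips and separations. We call a sequence $\{u_n\}\subset SBV(\Omega;\R^d)$ \emph{admissible} for $(g,G)$ if $u_n\to g$ in $L^1$ and $\nabla u_n\rightharpoonup G$ in $L^p$. For a medium of period $\eps$, the initial energy is
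\[
E_\eps(u)\coloneqq\int_\Omega W\Big(\frac x\eps,\nabla u\Big)\de x+\int_{S_u}\psi\Big(\frac x\eps,[u],\nu_u\Big)\de\cH^{N-1},
\]
where $W$ has $p$-growth and $\psi$ is positively one-homogeneous in the jump. Fix $\eps_n\to0^+$. Amar, Matias, Morandotti, and Zappale \cite{AMMZ} obtained an integral representation of
\[
I_{\hom}(g,G)\coloneqq\inf\Big\{\liminf_{n\to\infty}E_{\eps_n}(u_n):\{u_n\}\text{ admissible for }(g,G)\Big\}.
\]

As they point out in \cite[Remark~3.2]{AMMZ}, it is essential that $E_\eps$ does not control $\cH^{N-1}(S_u)$. This separates their theory from that of Braides, Defranceschi, and Vitali \cite{BDV}, where the surface density is comparable to $1+|[u]|$ and bounded energy forces $G=\nabla g$. In this paper we determine how far the theorem of \cite{AMMZ} extends to energies that do charge for area. A fixed number of cracks per cell has total area of order $1/\eps$. For $\delta>0$ we therefore set
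\begin{gather*}
E^\delta_\eps(u)\coloneqq E_\eps(u)+\delta\eps\,\cH^{N-1}(S_u),\\
I^\delta_{\hom}(g,G)\coloneqq\inf\Big\{\liminf_{n\to\infty}E^\delta_{\eps_n}(u_n):\{u_n\}\text{ admissible for }(g,G)\Big\},
\end{gather*}
and we study the gap
\[
\cD_\delta(g,G)\coloneqq I^\delta_{\hom}(g,G)-I_{\hom}(g,G)\geq0 .
\]

Our hypotheses, listed in Assumptions~\ref{ass}, are those of \cite{AMMZ} together with regularity of order $\alpha\in[1,2]$ of $W$ in both variables and of $\psi$ in the spatial variable. The case $\alpha=1$ only requires the moduli of continuity in \cite{AMMZ} to be linear, and $\alpha=2$ corresponds to $C^{1,1}$ regularity. All the bounds are expressed through one constant $C_0$.

\begin{theorem}\label{thm_upper}
Let Assumptions~\ref{ass} hold and let $W(x,\cdot)$ be convex for every $x$. There is $C=C(N,d,p,C_0)$ such that, for all $(g,G)\in SD_p(\Omega)$ and $\delta\in(0,1]$,
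\begin{equation}\label{rate}
\cD_\delta(g,G)\leq C\big(|\Omega|+I_{\hom}(g,G)\big)\,\delta^{\frac{\alpha}{\alpha+2}}.
\end{equation}
\end{theorem}

One might expect a better exponent than $1/2$ for very smooth media. The simplest composites show that there is none when $N\geq3$.

\begin{theorem}\label{thm_lam}
Let $d=1$, $p=2$, and let $\mu\in C^2(\R)$ be positive, $1$-periodic, and nonconstant. Let
\begin{equation}\label{laminate}
W(x,\xi)=\tfrac12\mu(x_N)|\xi|^2,\qquad\psi(x,\lambda,\nu)=|\lambda|,
\end{equation}
and let $g(x)=A\cdot x$ and $G\equiv B$, with $A,B\in\R^N$ orthogonal to $e_N$. The following bounds hold for all $\delta\in(0,1]$, with $c,C>0$ independent of $\delta$.
\begin{itemize}
\item[(i)] If $A$ and $B$ are linearly independent (so that $N\geq3$), then
\[c\,\delta^{1/2}\leq\cD_\delta(g,G)\leq C\delta^{1/2}.\]
\item[(ii)] If $A$ and $B$ are linearly dependent and $B\notin\{0,A\}$, then
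\[c\,\delta^{2/3}\leq\cD_\delta(g,G)\leq C\delta^{2/3}.\]
\end{itemize}
\end{theorem}

The two exponents have a geometric explanation. In both cases the optimal slip planes are perpendicular to the layers. In case (ii) they are parallel to one another. In case (i) their normal rotates with $x_N$, so that they violate the Frobenius condition and no surface can follow them. The rotation is caused by the Lagrange multiplier of the constraint $\nabla u_n\rightharpoonup B$. It therefore needs both the heterogeneity and the second field $G$.

The exponent in \eqref{rate} is optimal for the other values of $\alpha$ as well.

\begin{theorem}\label{thm_sharp}
Let $p=2$, $d\geq1$, and $\alpha\in[1,2]$.
\begin{itemize}
\item[(i)] If $N\geq3$, there are densities as in Theorem~\ref{thm_upper}, a pair $(g,G)$, and $c>0$ such that $\cD_\delta(g,G)\geq c\,\delta^{\alpha/(\alpha+2)}$ for all $\delta\in(0,1]$.
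\item[(ii)] If $N=2$, there are a pair $(g,G)$, numbers $c>0$ and $\delta_k\to0^+$, and a sequence of media as in Theorem~\ref{thm_upper}, all with the same $C_0$, such that in the $k$-th medium $I_{\hom}(g,G)=2|\Omega|$ and $\cD_{\delta_k}(g,G)\geq c\,\delta_k^{\alpha/(\alpha+2)}$.
\end{itemize}
\end{theorem}

Finally, convexity, which is not assumed in the main theorem of \cite{AMMZ}, cannot be removed from Theorem~\ref{thm_upper}, even at the price of a smaller exponent.

\begin{theorem}\label{thm_log}
Let $N=2$, $d=7$, and $p=2$. There are densities satisfying Assumptions~\ref{ass} with $\alpha=2$, a pair $(g,G)$, and $c>0$ such that $\cD_\delta(g,G)\to0$ as $\delta\to0^+$, but
\[
\cD_\delta(g,G)\geq c\,|\log\delta|^{-6}\qquad\text{for all }\delta\in(0,\tfrac12].
\]
\end{theorem}

In all the examples $g$ is affine and $G$ is constant. The results can also be read as statements about the original energy $E_\eps$. In a convex medium, a crack area of order $\Lambda/\eps$ suffices to reach $I_{\hom}$ within $O(\Lambda^{-\alpha/2})$, and in the media of Theorems~\ref{thm_lam}(i) and~\ref{thm_sharp}(i) no sequence does better (Remark~\ref{rem_budget}). We do not decide whether \eqref{rate} can be improved for each fixed planar medium, and we do not claim that the power $6$ in Theorem~\ref{thm_log} is optimal.

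We now describe the closest earlier work. The relaxation theorems in \cite{CF,AMMZ}, and the recent extension to cohesive surface terms by Donati and Friedrich \cite{DF}, are qualitative as far as the crack area is concerned. So is the piecewise constant approximation of Babadjian and Iurlano \cite{BI}. \v Silhav\'y \cite{S} relaxed homogeneous, purely interfacial energies by splitting a constant matrix into rank-one terms and realizing each of them by a staircase; see also \cite{EKM}. The weight $\eps$ in front of the area is known to be critical for brittle inclusions \cite{Sc}, and scaling laws for small interfacial energies are classical for martensites and single crystals \cite{KM,CO}. We know of no earlier rate, from above or below, for $\cD_\delta$.

The proof of Theorem~\ref{thm_upper} uses no regularity of cell minimizers. We mollify an almost optimal sequence with a kernel satisfying a Harnack inequality. Locally, the resulting slip field is then \emph{exactly} a combination of boundedly many fixed rank-one matrices, with positive Lipschitz weights and almost the same energy (Lemma~\ref{lem_atoms}). Each term is realized by a staircase with a random phase.

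The lower bounds in Theorems~\ref{thm_lam} and~\ref{thm_sharp} combine a calibration with Lemma~\ref{lem_circ}. That lemma is a directional version of the observation of Chambolle, Giacomini, and Ponsiglione \cite{CGP} that the jump set controls the curl of $\nabla u$. The qualitative obstruction given by the Frobenius condition is known for normal currents \cite{Zw}, and a similar frustration underlies the twist grain boundary phases of smectics \cite{RL}.

For Theorem~\ref{thm_log} we view the local averages of a nearly diagonal gradient as a bi-martingale in the sense of Aumann and Hart \cite{AH}; compare \cite{M}. The laminate that we use is modelled on the protocol for the AND function in information complexity, which is optimal only in the limit of infinitely many rounds \cite{BGPW}. Subalgebraic scaling is known for the singularly perturbed Tartar square \cite{RT,Ma}, where the energy still decays faster than every negative power of the logarithm.

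Section~\ref{sec_prel} contains the notation and the circulation inequality. In Section~\ref{sec_ass} we state the assumptions and prove the decomposition lemma. The theorems are proved in Sections~\ref{sec_upper}--\ref{sec_log}. Two known results are recalled in Appendix~\ref{app}.

\section{Preliminaries}\label{sec_prel}

\subsection{Notation}
Throughout the paper:
\begin{itemize}
\item $N\geq2$, $\Omega\subset\R^N$ is a bounded Lipschitz domain, and $Q\coloneqq(-\frac12,\frac12)^N$;
\item $|U|=\cL^N(U)$ is the Lebesgue measure of $U$, and $\chi_U$ is its indicator function;
\item for $u\in SBV$, the symbols $\nabla u$, $S_u$, $[u]$, $\nu_u$, and $D^su$ denote the approximate gradient, the jump set, the jump, the normal, and the singular part of $Du$, as in \cite{AFP};
\item $\Theta\coloneqq\Sph^{d-1}\times\Sph^{N-1}$, and its points are written $\theta=(\lambda,\nu)$;
\item $\saw(t)\coloneqq\frac12+\lfloor t\rfloor-t$ is the $1$-periodic sawtooth function, which has mean zero, slope $-1$, and jump $+1$ at the integers;
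\item $c$ and $C$ are positive constants, not necessarily the same at each occurrence, which never depend on $n$ or $\delta$.
\end{itemize}
Every $(g,G)\in SD_p(\Omega)$ has an admissible sequence with bounded energy, by \cite[Theorem~2.5]{AMMZ}. This is the only result of \cite{AMMZ} that we use. For every admissible sequence, $D^su_n\to Dg-G\cL^N$ in the sense of distributions.

\subsection{A circulation inequality in $SBV$}

\begin{lemma}\label{lem_circ}
Let $R=(0,2s_1)\times\dots\times(0,2s_N)$, and let $F\in C^1(R;\R^N)$ satisfy $|\partial_1F_2-\partial_2F_1|\geq\gamma>0$ in $R$. Then, for every $u\in SBV(R)$,
\[
\gamma s_1s_2|R|\leq8(s_1T_1+s_2T_2),
\]
where
\[
T_i\coloneqq\int_R|(\nabla u-F)\cdot e_i|\,\de x+\int_{S_u}\min\{|[u]|,\gamma s_1s_2\}\,|\nu_u\cdot e_i|\,\de\cH^{N-1}.
\]
\end{lemma}

\begin{proof}
Let $R'\coloneqq\{x\in R:x_1<s_1,\ x_2<s_2\}$. For $x\in R'$, let $\Gamma_x$ be the boundary of the rectangle with vertices $x$, $x+s_1e_1$, $x+s_1e_1+s_2e_2$, $x+s_2e_2$, and let $\tau$ be its unit tangent. By slicing \cite[Section~3.11]{AFP}, for a.e.\ $x$ the increment of $u$ along each side is the integral of $\nabla u\cdot\tau$ plus the sum of the signed jumps on that side. The four increments add up to zero, while $|\int_{\Gamma_x}F\cdot\tau|\geq\gamma s_1s_2$ by Stokes' theorem. Hence
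\[
\gamma s_1s_2\leq\int_{\Gamma_x}|(\nabla u-F)\cdot\tau|\,\de\cH^1+\sum_{\Gamma_x\cap S_u}|[u]|.
\]
This remains true when each $|[u]|$ is truncated at $\gamma s_1s_2$. We integrate over $R'$, whose measure is $|R|/4$. By Fubini's theorem and the area formula, each of the two sides parallel to $e_i$ contributes at most $s_iT_i$.
\end{proof}

\section{Standing assumptions and diffuse configurations}\label{sec_ass}

\begin{ass}\label{ass}
Let $p>1$, $\alpha\in[1,2]$, and $C_0\geq1$. The functions $W\colon\R^N\times\R^{d\times N}\to[0,+\infty)$ and $\psi\colon\R^N\times\R^d\times\Sph^{N-1}\to[0,+\infty)$ are continuous and $Q$-periodic in $x$, and the following conditions hold.
\begin{itemize}
\item[(i)] $C_0^{-1}|\xi|^p-C_0\leq W(x,\xi)\leq C_0(1+|\xi|^p)$, and
\[|W(x,\xi)-W(x,\xi')|\leq C_0|\xi-\xi'|(1+|\xi|^{p-1}+|\xi'|^{p-1}).\]
\item[(ii)] $C_0^{-1}|\lambda|\leq\psi(x,\lambda,\nu)=\psi(x,-\lambda,-\nu)\leq C_0|\lambda|$, and $\psi$ is subadditive and positively one-homogeneous in $\lambda$.
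\item[(iii)] For all $h\in\R^N$ and all $\zeta\in\R^{d\times N}$ with $|\zeta|\leq1$,
\begin{align*}
|W(x+h,\xi+\zeta)-W(x,\xi)-W'(x,\xi)\cdot(h,\zeta)|&\leq C_0(|h|+|\zeta|)^\alpha(1+|\xi|^p),\\
|\psi(x+h,\lambda,\nu)-\psi(x,\lambda,\nu)-\psi'(x,\lambda,\nu)\cdot h|&\leq C_0|h|^\alpha|\lambda|.
\end{align*}
Here $W'=\nabla_{(x,\xi)}W$ and $\psi'=\nabla_x\psi$ if $\alpha>1$, while $W'=0$ and $\psi'=0$ if $\alpha=1$.
\end{itemize}
\end{ass}

These conditions imply \cite[Assumptions~3.1]{AMMZ}. No differentiability of $\psi$ in $(\lambda,\nu)$ is required. The function $\psi'(x,\cdot)$ is continuous on $\Theta$, because for $\alpha>1$ it is a uniform limit of difference quotients.

\begin{remark}\label{rem_budget}
Let $\Lambda\geq1$ and take $\delta=\Lambda^{-(\alpha+2)/2}$ in Theorem~\ref{thm_upper}. Since $\liminf_nE_{\eps_n}(u_n)\geq I_{\hom}(g,G)$ for every admissible sequence, we obtain one for which, along a subsequence,
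\[
\eps_n\cH^{N-1}(S_{u_n})\leq C\Lambda,\qquad E_{\eps_n}(u_n)\leq I_{\hom}(g,G)+C\Lambda^{-\alpha/2}.
\]
Conversely, suppose that $\cD_\delta(g,G)\geq c\,\delta^{\alpha/(\alpha+2)}$ for all $\delta\in(0,1]$. If an admissible sequence satisfies $\eps_n\cH^{N-1}(S_{u_n})\leq\Lambda$, then
\[
\liminf_{n\to\infty}E_{\eps_n}(u_n)-I_{\hom}(g,G)\geq\sup_{0<\delta\leq1}\big(\cD_\delta(g,G)-\delta\Lambda\big)\geq c\,\Lambda^{-\alpha/2}.
\]
\end{remark}

It is convenient to allow slips that are not carried by surfaces.

\begin{defin}
A \emph{diffuse configuration} on an open set $O$ is a triple $(v,F,m)$, where $v\in BV(O;\R^d)$, $F\in L^p(O;\R^{d\times N})$, and $m$ is a finite nonnegative measure on $O\times\Theta$, such that
\[
Dv(U)=\int_UF\,\de x+\int_{U\times\Theta}\lambda\otimes\nu\,\de m\qquad\text{for all Borel sets }U\subset O.
\]
For $O=\Omega$, its energy is
\[
\cE_\eps(v,F,m)\coloneqq\int_\Omega W\Big(\frac x\eps,F\Big)\de x+\int_{\Omega\times\Theta}\psi\Big(\frac x\eps,\theta\Big)\de m(x,\theta).
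\]
\end{defin}

A function $u\in SBV(\Omega;\R^d)$ with $\nabla u\in L^p$ gives a diffuse configuration $(u,\nabla u,m)$ with energy $E_\eps(u)$. Here $m$ is the image of the measure $|[u]|\cH^{N-1}$ on $S_u$ under the map $x\mapsto(x,[u]/|[u]|,\nu_u)$.

The next lemma is a version of Carath\'eodory's theorem with a parameter. The points $\theta_i$ do not depend on $x$, and the \emph{relative} variation of their weights is controlled. Both facts are needed to bound the crack area.

\begin{lemma}\label{lem_atoms}
Let $\Phi\colon\Theta\to\R^q$ be continuous, let $r>0$, and let $\{\pi_x\}_{x\in\R^N}$ be finite nonnegative measures on $\Theta$ such that
\begin{equation}\label{harnack}
\pi_x\leq e^{|x-x'|/r}\,\pi_{x'}\qquad\text{for all }x,x'\in\R^N.
\end{equation}
Let $\mathcal B$ be a ball of radius $r/(8q)$. There are at most $2q(q+1)$ points $\theta_i\in\Theta$, numbers $c_i>0$, and $(4q/r)$-Lipschitz functions $\omega_i\colon\mathcal B\to[\frac12,\frac32]$ such that
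\[
\int_\Theta\Phi\,\de\pi_x=\sum_ic_i\,\omega_i(x)\,\Phi(\theta_i)\qquad\text{for all }x\in\mathcal B.
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the measure at the centre of $\mathcal B$. By \eqref{harnack}, for $x,x'\in\mathcal B$ we can write $\pi_x=(1+f_x)\pi$, with
\[
\|f_x\|_\infty\leq\frac1{4q},\qquad\|f_x-f_{x'}\|_\infty\leq\frac{2|x-x'|}{r}.
\]
Define $T\colon L^\infty(\pi)\to\R^q$ by $Tf\coloneqq\int f\Phi\,\de\pi$, and let $k\leq q$ be its rank. If $k=0$, the empty sum will do. Otherwise we argue as in the construction of an Auerbach basis. Choose $h_1,\dots,h_k$ in the unit ball of $L^\infty(\pi)$ such that $|\det(Th_1,\dots,Th_k)|$, computed in the range of $T$, is at least half of its supremum. By Cramer's rule, $Tf=\sum_jt_j(f)\,Th_j$, with linear functionals satisfying $|t_j(f)|\leq2\|f\|_\infty$. Therefore
\[
\int_\Theta\Phi\,\de\pi_x=T(1+f_x)=\sum_{j=1}^k\sum_\pm\big(1\pm k\,t_j(f_x)\big)\frac{T(1\pm h_j)}{2k}.
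\]
The functions $x\mapsto1\pm k\,t_j(f_x)$ take values in $[\frac12,\frac32]$ and are $(4q/r)$-Lipschitz. Since $1\pm h_j\geq0$, each vector $T(1\pm h_j)$ is a nonnegative multiple of a point in the convex hull of the compact set $\Phi(\Theta)$. By Carath\'eodory's theorem, it is a combination with positive coefficients of at most $q+1$ values of $\Phi$.
\end{proof}

\section{Proof of Theorem~\ref{thm_upper}}\label{sec_upper}

Theorem~\ref{thm_upper} follows by applying the next proposition to almost optimal sequences for $I_{\hom}(g,G)$.

\begin{proposition}\label{prop_upper}
Under the hypotheses of Theorem~\ref{thm_upper}, let $(g,G)\in SD_p(\Omega)$. Let $(v_n,F_n,m_n)$ be diffuse configurations on $\Omega$ such that $v_n\to g$ in $L^1$, $F_n\rightharpoonup G$ in $L^p$, and $L\coloneqq\liminf_n\cE_{\eps_n}(v_n,F_n,m_n)<+\infty$. Then, for $\delta\in(0,1]$,
\[
I^\delta_{\hom}(g,G)\leq L+C(|\Omega|+L)\,\delta^{\frac\alpha{\alpha+2}},\qquad C=C(N,d,p,C_0).
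\]
In particular, $I_{\hom}(g,G)\leq L$.
\end{proposition}

To prove it, we work along a subsequence on which the energies converge to $L$. The remaining indices can be filled with the terms of any admissible sequence. We set
\[
L_1\coloneqq|\Omega|+L,\qquad\ell\coloneqq\ell_0\,\delta^{1/(\alpha+2)},\qquad r\coloneqq\eps\ell,\qquad b\coloneqq\eps\ell^2,
\]
where $\eps=\eps_n$ and $\ell_0=\ell_0(N,d)\in(0,1]$ is fixed below. The length $r$ will be the width of the cracks, and $b$ the size of the jumps. The index $n$ is often omitted, and $o(1)$ refers to $n\to\infty$.

\subsection{Extension and mollification}
Extend $g$ to a function in $BV(\R^N;\R^d)$ with $|Dg|(\partial\Omega)=0$ \cite[Proposition~3.21]{AFP}. Choose $\zeta_n\in C_c^\infty(\Omega;[0,1])$, eventually equal to $1$ on each compact subset of $\Omega$, such that $\|\nabla\zeta_n\|_\infty\|v_n-g\|_{L^1(\Omega)}\to0$. The function $\bar v_n\coloneqq\zeta_nv_n+(1-\zeta_n)g$ satisfies
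\[
D\bar v_n=\zeta_nDv_n+R_n,\qquad R_n\coloneqq(1-\zeta_n)Dg+(v_n-g)\otimes\nabla\zeta_n\,\cL^N .
\]
Split each entry of $R_n$ into its positive and negative parts, and attach these to the points $(\pm e_i,e_j)\in\Theta$. This gives a measure $m_n'$ on $\R^N\times\Theta$ whose spatial marginal is at most $C|R_n|$. With $\bar m_n\coloneqq\zeta_nm_n+m_n'$, the triple $(\bar v_n,\zeta_nF_n,\bar m_n)$ is a diffuse configuration on $\R^N$.

Let $\varrho$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$, and let $\varrho_r\coloneqq r^{-N}\varrho(\cdot/r)$. Define
\[
w\coloneqq\varrho_r*\bar v_n,\qquad F^*\coloneqq\varrho_r*(\zeta_nF_n),\qquad\pi_x(S)\coloneqq\int_{\R^N\times S}\varrho_r(x-y)\,\de\bar m_n(y,\theta).
\]
Then $w\to g$ in $L^1(\Omega)$ and $F^*\rightharpoonup G$ in $L^p(\Omega)$. Since $|\nabla\log\varrho|\leq1$, the measures $\pi_x$ satisfy \eqref{harnack}. Moreover,
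\begin{equation}\label{gradw}
\nabla w(x)=F^*(x)+\int_\Theta\lambda\otimes\nu\,\de\pi_x .
\end{equation}
We claim that
\begin{equation}\label{moll}
\int_\Omega\bigg(W\Big(\frac x\eps,F^*\Big)+\int_\Theta\psi\Big(\frac x\eps,\theta\Big)\de\pi_x\bigg)\de x\leq L+CL_1\ell^\alpha+o(1).
\end{equation}
Indeed, by convexity,
\[
W\Big(\frac x\eps,F^*(x)\Big)\leq\int_{\R^N}\varrho_r(x-y)\Big(\zeta_n(y)W\Big(\frac x\eps,F_n(y)\Big)+C_0(1-\zeta_n(y))\Big)\de y .
\]
The contributions of $1-\zeta_n$ and of $m_n'$ to \eqref{moll} are at most
\[
C\int_{\R^N}(\varrho_r*\chi_\Omega)\,\de\big((1-\zeta_n)\cL^N+|R_n|\big).
\]
This is $o(1)$, because $|R_n|(\overline\Omega)\to0$, $R_n=Dg$ outside $\overline\Omega$, and $\varrho_r*\chi_\Omega\to\chi_\Omega$ in $L^1$ and pointwise off $\partial\Omega$. In the remaining terms, which are nonnegative, we bound $\zeta_n$ by $\chi_\Omega$ and extend the integration in $x$ to $\R^N$. As $\varrho$ is even and has finite moments, Assumptions~\ref{ass}(iii) give
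\begin{align*}
\int_{\R^N}\varrho_r(x-y)W\Big(\frac x\eps,\xi\Big)\de x&\leq W\Big(\frac y\eps,\xi\Big)+C\ell^\alpha(1+|\xi|^p),\\
\int_{\R^N}\varrho_r(x-y)\psi\Big(\frac x\eps,\theta\Big)\de x&\leq\psi\Big(\frac y\eps,\theta\Big)+C\ell^\alpha .
\end{align*}
Together with coercivity, this proves \eqref{moll}. By coercivity again, for large $n$,
\begin{equation}\label{mass}
\int_\Omega\big(1+|F^*|^p+\pi_x(\Theta)\big)\de x\leq CL_1 .
\end{equation}

\subsection{Reduction to finitely many slip systems}
Let $q\coloneqq dN+N+2$. Take finitely many balls $\mathcal B_j$, with centres $x_j$, radius $r/(8q)$, and overlap at most $C$, and functions $\phi_j\in C_c^\infty(\mathcal B_j;[0,1])$ with $\sum_j\phi_j=1$ on $\Omega$ and $|\nabla\phi_j|\leq C/r$. In $\mathcal B_j$ we apply Lemma~\ref{lem_atoms} to
\[
\Phi_j(\theta)\coloneqq\Big(\lambda\otimes\nu,\ 1,\ \psi\Big(\frac{x_j}\eps,\theta\Big),\ \psi'\Big(\frac{x_j}\eps,\theta\Big)\Big)\in\R^q .
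\]
We obtain $\theta_\iota=(\lambda_\iota,\nu_\iota)$, $c_\iota$, and $\omega_\iota$, indexed by pairs $\iota=(j,i)$. Put $\mathcal B_\iota\coloneqq\mathcal B_j$ and $a_\iota\coloneqq\phi_j\omega_\iota$, extended by zero. Then $0\leq a_\iota\leq\frac32$ and $|\nabla a_\iota|\leq C/r$, and each point lies in $\mathcal B_\iota$ for at most $C$ indices $\iota$. For $x\in\Omega$ we have
\begin{align}
\sum_\iota c_\iota a_\iota(x)\,\lambda_\iota\otimes\nu_\iota&=\int_\Theta\lambda\otimes\nu\,\de\pi_x,\label{at1}\\
\sum_\iota c_\iota\chi_{\mathcal B_\iota}(x)&\leq C\pi_x(\Theta),\label{at2}\\
\sum_\iota c_\iota a_\iota(x)\,\psi\Big(\frac x\eps,\theta_\iota\Big)&\leq\int_\Theta\psi\Big(\frac x\eps,\theta\Big)\de\pi_x+C\ell^\alpha\pi_x(\Theta).\label{at3}
\end{align}
The first component of $\Phi_j$ gives \eqref{at1}. The second one and the bound $\omega_\iota\geq\frac12$ give \eqref{at2}. For $x\in\mathcal B_j$, the function $\psi(x/\eps,\cdot)$ differs by at most $C_0\ell^\alpha$ on $\Theta$ from
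\[
\psi\Big(\frac{x_j}\eps,\cdot\Big)+\psi'\Big(\frac{x_j}\eps,\cdot\Big)\cdot\frac{x-x_j}\eps .
\]
The lemma reproduces exactly both the integral of this function and the total mass, and \eqref{at3} follows.

\subsection{Staircases with random phases}
Let $\tau_\iota$ be independent and uniformly distributed in $(0,1)$, and define on $\Omega$
\[
u(x)\coloneqq w(x)+b\sum_\iota a_\iota(x)\,\saw_\iota(x)\,\lambda_\iota,\qquad\saw_\iota(x)\coloneqq\saw\Big(\frac{c_\iota}{b}\,x\cdot\nu_\iota+\tau_\iota\Big).
\]
Then $u\in SBV(\Omega;\R^d)$ and $|u-w|\leq Cb$. By \eqref{gradw} and \eqref{at1},
\[
\nabla u=F^*+f,\qquad f\coloneqq\sum_\iota f_\iota,\qquad f_\iota\coloneqq b\,\saw_\iota\,\lambda_\iota\otimes\nabla a_\iota .
\]
The $f_\iota$ are independent and centred, and $\sum_\iota|f_\iota|\leq Cb/r=C\ell$ with $C=C(N,d)$. We fix $\ell_0$ so that this bound is at most $1$. Assumptions~\ref{ass}(iii) then give
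\begin{equation}\label{bulk}
\E\,W\Big(\frac x\eps,\nabla u\Big)\leq W\Big(\frac x\eps,F^*\Big)+C\ell^\alpha(1+|F^*|^p).
\end{equation}

The function $\saw_\iota$ jumps on a family $\Pi_\iota$ of parallel hyperplanes with spacing $b/c_\iota$. Almost surely no two families share a hyperplane, so $u$ has jump $b\,a_\iota\lambda_\iota$ and normal $\nu_\iota$ at $\cH^{N-1}$-a.e.\ point of $\Pi_\iota\cap\Omega$. For every Borel function $h\geq0$,
\[
\E\int_{\Pi_\iota\cap\Omega}h\,\de\cH^{N-1}=\frac{c_\iota}{b}\int_\Omega h\,\de x .
\]
Thus the expected surface energy is the integral over $\Omega$ of the left-hand side of \eqref{at3}. Since $S_u\subset\bigcup_\iota(\Pi_\iota\cap\mathcal B_\iota)$, \eqref{at2} and \eqref{mass} also give $\E\,\cH^{N-1}(S_u)\leq CL_1/b$. Combining these facts with \eqref{moll}, \eqref{mass}, and \eqref{bulk}, we find
\begin{equation}\label{mean}
\E\,E^\delta_\eps(u)\leq L+CL_1\Big(\ell^\alpha+\frac\delta{\ell^2}\Big)+o(1)\leq L+CL_1\delta^{\frac\alpha{\alpha+2}}+o(1).
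\end{equation}

It remains to select phases for which $f\rightharpoonup0$. Take functions $\varphi_k$, $k\geq1$, with $|\varphi_k|\leq1$ and with dense span in $L^{p'}(\Omega)$, and put $Z_n\coloneqq\sum_k2^{-k}|\int_\Omega\varphi_kf\,\de x|^2$. By independence,
\[
\E Z_n\leq\sum_\iota|\mathcal B_\iota\cap\Omega|^2\leq Cr^N|\Omega| .
\]
For each $n$, choose phases for which $E^\delta_\eps(u)+r^{-N/2}Z_n$ does not exceed its expectation, and call $u_n$ the resulting function. Then $E^\delta_{\eps_n}(u_n)$ obeys the bound in \eqref{mean}, and $Z_n\to0$. Since $|f|\leq1$, it follows that $f\rightharpoonup0$ in $L^p$. Hence $\{u_n\}$ is admissible for $(g,G)$, and Proposition~\ref{prop_upper} is proved. \qed

\section{Proofs of Theorems~\ref{thm_lam} and~\ref{thm_sharp}}\label{sec_lam}

It suffices to treat $d=1$. Indeed, all the surface densities in this section have the form $|\lambda|\phi(x,\nu)$, which makes sense for every $d$. For $d>1$ we add to $W$ the squared norm of rows $2,\dots,d$, and we complete $g$ and $G$ by zeros. Setting the additional components of a competitor to zero does not increase its energy, so $I_{\hom}$ and $I_{\hom}^\delta$ are unchanged.

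\subsection{The optimal diffuse configuration of a laminate}
Let $\mu,A,B$ be as in Theorem~\ref{thm_lam}, let $\mathbb V\coloneqq\operatorname{span}\{A,B\}$, and let $\operatorname{pr}$ be the nearest-point projection onto the closed unit ball. For $\Sigma\in\mathbb V$ and $t\in\R$, define
\[
\sigma(t)\coloneqq\operatorname{pr}(\mu(t)A-\Sigma),\qquad F(t)\coloneqq\frac{\sigma(t)+\Sigma}{\mu(t)},\qquad P(t)\coloneqq A-F(t).
\]
These are Lipschitz, $1$-periodic, and $\mathbb V$-valued. Since $\mu P=(\mu A-\Sigma)-\sigma$, we have
\begin{equation}\label{flow}
|\sigma|\leq1,\qquad P=|P|\sigma,\qquad\sigma\cdot P=|P| .
\end{equation}
The map $\Sigma\mapsto\int_0^1F\,\de t$ is a continuous bounded perturbation of a positive multiple of the identity of $\mathbb V$, so it is onto by Brouwer's theorem. We fix $\Sigma$ with $\int_0^1F\,\de t=B$, and we put
\[
H\coloneqq\int_0^1\big(\tfrac12\mu|F|^2+|P|\big)\de t,\qquad\vartheta(t,\nu)\coloneqq\dist(\nu,\R\sigma(t)).
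\]

For Theorem~\ref{thm_lam} we use the densities \eqref{laminate}, which satisfy Assumptions~\ref{ass} with $\alpha=2$.

For Theorem~\ref{thm_sharp}(i) we take any $\mu$ as above, $A=e_1$, $\Sigma=-e_2$, and $B\coloneqq\int_0^1F\,\de t$. Then $\sigma=(\mu e_1+e_2)/\sqrt{1+\mu^2}$ and $F$ are of class $C^2$. Also $B\cdot e_2<0$, so $A$ and $B$ are linearly independent. We use the densities
\begin{equation}\label{alphadens}
W(x,\xi)=\tfrac12\mu(x_N)|\xi|^2+|\xi-F(x_N)|^\alpha,\qquad\psi(x,\lambda,\nu)=|\lambda|\big(1+\vartheta(x_N,\nu)^\alpha\big).
\end{equation}
Here $\vartheta=|\nu-(\nu\cdot\sigma)\sigma|$, so the added terms are compositions of $|\cdot|^\alpha$ with $C^2$ maps. Hence Assumptions~\ref{ass} hold with exponent $\alpha$, and $W$ is convex in $\xi$.

We treat \eqref{laminate} and \eqref{alphadens} together. In integrals over subsets of $\Omega$, the functions $\mu,\sigma,F,P,\vartheta$ are evaluated at $t=x_N/\eps_n$.

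Let $m_n$ be the image of $|P|\cL^N$ under $x\mapsto(x,1,\sigma)$. By \eqref{flow}, $(g,F,m_n)$ is a diffuse configuration, and its energy tends to $H|\Omega|$. Proposition~\ref{prop_upper} gives $I_{\hom}(g,G)\leq H|\Omega|$.

For the converse we use the pointwise relations
\begin{align*}
\tfrac12\mu|\xi|^2&=\tfrac12\mu|F|^2+(\sigma+\Sigma)\cdot(\xi-F)+\tfrac12\mu|\xi-F|^2,\\
|\lambda|&\geq\lambda\,\nu\cdot\sigma+\tfrac12|\lambda|\vartheta^2 .
\end{align*}
The second one follows from $\vartheta^2\leq|\nu\mp\sigma|^2\leq2\mp2\nu\cdot\sigma$. Fix an open cube $U\subset\subset\Omega$. For an admissible sequence, let
\[
\cX_n\coloneqq\int_U|\nabla u_n-F|^\alpha\de x+\int_{U\cap S_{u_n}}|[u_n]|\,\vartheta(\cdot,\nu_{u_n})^\alpha\,\de\cH^{N-1}.
\]
If $\zeta\in C_c^\infty(\Omega;[0,1])$ equals $1$ on $U$, then, with $c$ independent of $\zeta$,
\[
E_{\eps_n}(u_n)-c\,\cX_n\geq\int_\Omega\zeta\big(\tfrac12\mu|F|^2-\sigma\cdot F+\Sigma\cdot(\nabla u_n-F)\big)\de x+\int_\Omega\zeta\sigma\cdot\de Du_n .
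\]
The field $\sigma(x_N/\eps_n)$ is divergence free, because $\sigma\cdot e_N=0$. The last integral therefore equals $-\int_\Omega u_n\,\sigma\cdot\nabla\zeta\,\de x$, which tends to $\int_0^1\sigma\cdot A\,\de t\int_\Omega\zeta\,\de x$. Also $\nabla u_n-F\rightharpoonup0$. By \eqref{flow}, the right-hand side tends to $H\int_\Omega\zeta\,\de x$. Letting $\zeta\nearrow1$, we obtain
\begin{equation}\label{calib}
\liminf_{n\to\infty}\big(E_{\eps_n}(u_n)-c\,\cX_n\big)\geq H|\Omega|,\qquad\text{and hence}\qquad I_{\hom}(g,G)=H|\Omega| .
\end{equation}

\subsection{The gap in a laminate: lower bounds}
We may assume that $\cD_\delta(g,G)<1$. Let $\Delta\in(\cD_\delta(g,G),1]$. By \eqref{calib}, there are arbitrarily large $n$ and functions $u=u_n$ such that, with $\eps=\eps_n$,
\begin{equation}\label{budget}
\cX_n\leq C\Delta,\qquad\eps\,\cH^{N-1}(S_u)\leq\frac{2\Delta}\delta,\qquad\int_{S_u}|[u]|\,\de\cH^{N-1}\leq C .
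\end{equation}

We first find a compact interval $J$ with $0<|J|<1$ on which $F$ is $C^1$, unit vectors $X(t)\in\mathbb V$, and $\gamma>0$ such that
\begin{equation}\label{curl}
|F'(t)\cdot X(t')|\geq\gamma\qquad\text{for all }t,t'\in J.
\end{equation}
We use the fact that every open interval in the range of $\mu$ contains a value $\mu(t_*)$ with $\mu'(t_*)\neq0$.

\emph{Independent $A$ and $B$.} Since $B\in\operatorname{span}\{A,\Sigma\}$, the vectors $A$ and $\Sigma$ are independent. Since $\int_0^1P\,\de t=A-B\neq0$, we have $|\mu A-\Sigma|>1$ somewhere, and hence at some $t_*$ with $\mu'(t_*)\neq0$. Near $t_*$ we have $P\neq0$, $\sigma=(\mu A-\Sigma)/|\mu A-\Sigma|$, and $\sigma'\neq0$. Let $X\coloneqq\sigma'/|\sigma'|$. Then $X\cdot\sigma=0$ and, by \eqref{flow}, $F'\cdot X=-|P||\sigma'|\neq0$. This gives \eqref{curl} on a small interval around $t_*$. Splitting $\nu$ into its components along and orthogonal to $\sigma(t)$, we also get
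\begin{equation}\label{tangent}
|\nu\cdot X(t')|+|\nu\cdot e_N|\leq2\vartheta(t,\nu)+C|t-t'|\qquad\text{for }t,t'\in J,\ \nu\in\Sph^{N-1}.
\end{equation}

\emph{Dependent $A$ and $B$, with $B\notin\{0,A\}$.} Let $X$ be a constant unit vector spanning $\mathbb V$. If $F$ were constant, then $P\equiv A-B\neq0$, so $\sigma$ and $\mu B=\sigma+\Sigma$ would be constant, which is false. Thus $F\cdot X$ is a nonconstant continuous function of $\mu$, which is smooth except at finitely many values. This gives \eqref{curl}.

Now let $0<s\leq|J|/2$. Choose disjoint open intervals $J'\subset J$ of length $2s$ that cover at least half of $J$. For each of them, with midpoint $t'$, tile the slabs $\{x_N/\eps\in J'+\Z\}$ by cubes of side $2s\eps$ having edges parallel to $X(t')$ and $e_N$. Let $U'$ be the union of the cubes contained in $U$. For large $n$ we have $|U'|\geq|J||U|/4$.

In each cube we apply Lemma~\ref{lem_circ}, in the directions $X(t')$ and $e_N$, to the field $F(x_N/\eps)$. By \eqref{curl}, the relevant component of its curl has modulus at least $\gamma/\eps$. Summing over the cubes, we get
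\begin{equation}\label{key}
cs\leq\int_{U'}|\nabla u-F|\,\de x+\int_{U'\cap S_u}\min\{|[u]|,\gamma\eps s^2\}\big(|\nu_u\cdot X(t')|+|\nu_u\cdot e_N|\big)\de\cH^{N-1}.
\end{equation}

In the dependent case $\alpha=2$, and \eqref{budget} and \eqref{key} give $cs\leq\Delta^{1/2}+s^2\Delta/\delta$. The choice $s=\frac12|J|\delta^{1/3}$ yields $\Delta\geq c\,\delta^{2/3}$.

In the independent case, \eqref{tangent} bounds the last integrand in \eqref{key} by $2|[u]|\vartheta+C\eps s^3$. The gain of one power of $s$ expresses that the loops of Lemma~\ref{lem_circ} are almost tangent to every well-oriented crack. By \eqref{budget} and H\"older's inequality,
\[
cs\leq\Delta^{1/\alpha}+s^3\Delta/\delta .
\]
With $s=\frac12|J|\delta^{1/(\alpha+2)}$ and $y\coloneqq\Delta\,\delta^{-\alpha/(\alpha+2)}$, this reads $c\leq y^{1/\alpha}+y$. Hence $\Delta\geq c\,\delta^{\alpha/(\alpha+2)}$.

Letting $\Delta\searrow\cD_\delta(g,G)$ proves Theorem~\ref{thm_sharp}(i) and the lower bounds in Theorem~\ref{thm_lam}. \qed

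\subsection{The gap in a laminate: upper bounds}
The upper bound in Theorem~\ref{thm_lam}(i) is Theorem~\ref{thm_upper} with $\alpha=2$. In case (ii), write $P=\rho X$ with $\rho$ Lipschitz. For $\beta>0$, set
\[
u_n(x)\coloneqq A\cdot x+\eps_n\beta\,\rho\Big(\frac{x_N}{\eps_n}\Big)\,\saw\Big(\frac{x\cdot X}{\eps_n\beta}\Big).
\]
Then $\nabla u_n=F+\beta\rho'\saw\,e_N$, and $\{u_n\}$ is admissible. The jumps have size $\eps_n\beta|P|$ and lie on hyperplanes with spacing $\eps_n\beta$. Since $F\cdot e_N=0$, we obtain
\[
I^\delta_{\hom}(g,G)\leq|\Omega|\big(H+C\beta^2+\delta/\beta\big).
\]
Taking $\beta=\delta^{1/3}$ completes the proof of Theorem~\ref{thm_lam}. \qed

\subsection{The planar case}
To prove Theorem~\ref{thm_sharp}(ii), let $g(x)=2x_1$ and $G=0$. For integers $k\geq1$, let $\delta_k\coloneqq k^{-\alpha-2}$ and
\begin{gather*}
W_k(x,\xi)\coloneqq|\xi_2|^\alpha+k^{-\alpha}|\xi_1-\sin(2\pi kx_2)|^2+\dist^2\big(\xi,[-1,1]\times\{0\}\big),\\
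\psi(\lambda,\nu)\coloneqq|\lambda|(|\nu_1|+|\nu_2|).
\end{gather*}
The functions $k^{-\alpha}\sin(2\pi kt)$ and $k^{-\alpha}\sin^2(2\pi kt)$ are bounded in $C^{1,\alpha-1}$ uniformly in $k$. Hence Assumptions~\ref{ass} hold with $C_0$ independent of $k$, and each $W_k$ is convex in $\xi$.

Let $F\coloneqq\sin(2\pi kx_2/\eps_n)e_1$. The diffuse configuration with deformation $g$, field $F$, and slip $(2-F_1)e_1$ has energy tending to $2|\Omega|$. On the other hand, every admissible sequence satisfies $\liminf_n|D_1^su_n|(\Omega)\geq2|\Omega|$. By Proposition~\ref{prop_upper}, $I_{\hom}(g,G)=2|\Omega|$. Moreover, for $\Delta>\cD_{\delta_k}(g,G)$ there are arbitrarily large $n$ and $u=u_n$ such that
\[
\int_\Omega W_k\Big(\frac x\eps,\nabla u\Big)\de x+|D_2^su|(\Omega)+\delta_k\eps\,\cH^1(S_u)\leq2\Delta .
\]
On the strips $\{\dist(kx_2/\eps,\Z)<\frac18\}$ we have $|\partial_2F_1|\geq k/\eps$. We tile them by rectangles and apply Lemma~\ref{lem_circ} with $s_1=\eps/k^2$, $s_2=\eps/(8k)$, and $\gamma=k/\eps$. Summing over the rectangles contained in $\Omega$, we find, with constants independent of $k$,
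\begin{align*}
c&\leq\|(\nabla u-F)\cdot e_1\|_{L^1}+k^{-2}\eps\,\cH^1(S_u)+k\|\nabla u\cdot e_2\|_{L^1}+k|D_2^su|(\Omega)\\
&\leq C\big((k^\alpha\Delta)^{1/2}+k^\alpha\Delta+(k^\alpha\Delta)^{1/\alpha}\big).
\end{align*}
Therefore $\Delta\geq ck^{-\alpha}=c\,\delta_k^{\alpha/(\alpha+2)}$. \qed

\section{Proof of Theorem~\ref{thm_log}}\label{sec_log}

\subsection{The energy densities}
Let $Z\coloneqq[0,2]^2$ and $\one\coloneqq(1,1)$. For $z=(a,b)$, set
\[
M(z)\coloneqq\max\{a,b\},\qquad V(z)\coloneqq\tfrac13(a-b)_+^3+\tfrac13b^3-ab^2,\qquad Y(z)\coloneqq ab(2-a).
\]
The function $V$ is of class $C^2$, and expanding the cube shows that $V(a,b)=V(b,a)$. For all real $t,t'$ we have
\[
(t'_+)^3-t_+^3-3t_+^2(t'-t)\geq|t'_+-t_+|^3 .
\]
Indeed, the left-hand side equals $(t'-t)^2(t'+2t)$ if $t,t'\geq0$, equals $(t'_+)^3$ if $t\leq0$, and is at least $2t^3$ if $t'<0<t$. Since $M(z)=b+(a-b)_+$, we deduce that, for $z=(a,b)$ and $\bar z=(\bar a,\bar b)$ in $Z$,
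\begin{equation}\label{bregman}
|M(z)-M(\bar z)|^3\leq3\big(V(z)-V(\bar z)-\partial_aV(\bar z)(a-\bar a)\big)+C|b-\bar b| .
\end{equation}
For $b=\bar b$ this is the previous inequality, and the general case follows from Lipschitz continuity in $b$. By symmetry, \eqref{bregman} also holds with the roles of the two coordinates exchanged.

Let $\Phi\in C^2_c(\R^2;\R^{7\times2})$ be a map whose rows, for $z\in Z$, are
\[
(a,0),\ (0,b),\qquad(0,-a),\ (a,0),\qquad(0,-b),\ (b,0),\qquad(V(z),Y(z)).
\]
Rows 1 and 2 will carry a laminate. Rows 3--6 form two skew-symmetric blocks, so that the laminate cannot oscillate without creating cracks. Row 7 lets us prescribe two of its moments through $G$.

Let $\kappa\colon\R^2\to[0,1]$ be smooth and $Q$-periodic, with $\kappa=0$ on $\frac12Q$ and $\kappa=1$ on $Q\setminus\frac34Q$. Writing $\dg\xi\coloneqq(\xi_{11},\xi_{22})$, we define
\begin{gather*}
W(x,\xi)\coloneqq|\xi-\Phi(\dg\xi)|^2+\dist^2(\dg\xi,Z)+\kappa(x)|\dg\xi-\one|^2,\\
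\psi(\lambda,\nu)\coloneqq\sum_{i,j}|\lambda_i||\nu_j| .
\end{gather*}
Assumptions~\ref{ass} hold with $p=\alpha=2$, and the surface energy of $u$ is $\sum_{i,j}|D^s_ju^i|(\Omega)$.

Let $B$ be the matrix $\Phi(\one)$ with its last entry $Y(\one)=1$ replaced by $\frac34$. Let $A$ have the same first two rows as $B$, and all other entries equal to $1+\max|\Phi|$. We take $g(x)=Ax$ and $G\equiv B$, and we put $H\coloneqq\sum_{i\geq3}\sum_j(A_{ij}-B_{ij})$. By lower semicontinuity of the total variation, every admissible sequence satisfies
\begin{equation}\label{lsc}
\liminf_{n\to\infty}\sum_{i\geq3}\sum_j|D_j^su_n^i|(\Omega)\geq H|\Omega| .
\end{equation}

\subsection{The homogenized energy: upper bound}
We show that
\begin{equation}\label{value}
I_{\hom}(g,G)=\lim_{\delta\to0^+}I^\delta_{\hom}(g,G)=H|\Omega| .
\end{equation}
Identify the points of $Z$ with diagonal matrices, fix an integer $k\geq1$, and start from the Dirac mass at $\one$. For $t=1,1+\frac1k,\dots,2-\frac1k$ and $t'=t+\frac1k$, split the atom $(t,t)$ into $(0,t)$ and $(t',t)$, and then split $(t',t)$ into $(t',0)$ and $(t',t')$. The first splitting increases the mean of $V$ by an amount in $[0,k^{-3}]$, and the second leaves it unchanged. The resulting laminate has barycentre $\one$, the function $Y$ vanishes on its support, and the mean of $V$ is within $k^{-2}$ of $V(\one)$.

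Let $\eta\in(0,1)$. We apply Theorem~\ref{thm_laminates} on $\frac12Q$, whose measure is $\frac14$, with $k$ large. We find $\varphi\in C_c^\infty(\frac12Q;\R^2)$ such that, with $F^{\mathrm I}\coloneqq\mathrm{Id}+\nabla\varphi$ and $z\coloneqq\dg F^{\mathrm I}$,
\[
\int_Q\big(|F^{\mathrm I}-\Phi^{\mathrm I}(z)|^2+\dist^2(z,Z)\big)\de x\leq\eta,\qquad\Big|B^{\mathrm{II}}-\int_Q\Phi^{\mathrm{II}}(z)\,\de x\Big|\leq\eta .
\]
Here the superscripts I and II denote rows 1--2 and rows 3--7. Put
\[
F^{\mathrm{II}}\coloneqq\Phi^{\mathrm{II}}(z)+B^{\mathrm{II}}-\int_Q\Phi^{\mathrm{II}}(z)\,\de x,
\]
and extend $\varphi$ and $F$ periodically. Then $F$ is of class $C^2$, has mean $B$, and satisfies $\int_QW(x,F)\,\de x\leq2\eta$. Moreover, $P_{ij}\coloneqq A_{ij}-F_{ij}\geq0$ for $i\geq3$. For an irrational $\beta\in(0,1)$, define
\[
u_n^{\mathrm I}(x)\coloneqq x+\eps_n\varphi\Big(\frac x{\eps_n}\Big),\qquad u_n^i(x)\coloneqq(Ax)_i+\eps_n\beta\sum_{j=1}^2P_{ij}\Big(\frac x{\eps_n}\Big)\saw\Big(\frac{x_j}{\eps_n\beta}\Big)\quad(i\geq3).
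\]
We have $|\nabla u_n-F(\cdot/\eps_n)|\leq C_\eta\beta$. As $\beta$ is irrational, equidistribution shows that this difference tends weakly to zero and that the surface energy tends to $H|\Omega|$. Thus $\{u_n\}$ is admissible, and
\[
I^\delta_{\hom}(g,G)\leq|\Omega|\big(H+2\eta+C_\eta\beta+2\delta/\beta\big).
\]
We let $\delta$, $\beta$, and $\eta$ tend to zero, in this order. Together with \eqref{lsc}, this gives \eqref{value}.

\subsection{The gap: lower bound}
Let $\delta\in(0,\frac12]$ and $K\coloneqq\lceil\log_2(1/\delta)\rceil$. We may assume that $\cD_\delta(g,G)<1$. Let $\eta\in(0,1]$ satisfy $\eta^2>\cD_\delta(g,G)$. It suffices to prove that $\eta\geq cK^{-3}$.

By \eqref{lsc} and \eqref{value}, there is an admissible sequence such that, for infinitely many $n$, $u=u_n$ and $\eps=\eps_n$ satisfy
\begin{equation}\label{budget2}
\int_\Omega W\Big(\frac x\eps,\nabla u\Big)\de x+|D^su^{\mathrm I}|(\Omega)+\delta\eps\,\cH^1(S_u)\leq2\eta^2 .
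\end{equation}
Fix such an $n$, so large that $\eps\leq\eta^2$ and $|\int_\Omega(\nabla u-B)\,\de x|\leq\eta$. Let $z=(a,b)$ be the projection of $\dg\nabla u$ onto $Z$, extended by $\one$ outside $\Omega$. Then
\begin{equation}\label{close}
\int_\Omega\Big(|\nabla u-\Phi(z)|^2+\kappa\Big(\frac x\eps\Big)|z-\one|^2\Big)\de x\leq C\eta^2 .
\end{equation}
For maps $y\colon\R^2\to Z$ that equal $\one$ outside the $1$-neighbourhood of $\Omega$, let
\[
\cM(y)\coloneqq\int_{\R^2}|M(y)-1|\,\de x,\qquad\cV(y)\coloneqq\int_{\R^2}\big(V(y)-V(\one)\big)\de x .
\]
Both functionals are Lipschitz with respect to the $L^1$ distance. Norms below are taken over $\R^2$.

\smallskip
\emph{Step 1: the moments.} By \eqref{close}, $|\int_\Omega(\Phi(z)-B)\,\de x|\leq C\eta$. In particular,
\[
\Big|\int_\Omega(z-\one)\,\de x\Big|+|\cV(z)|\leq C\eta,\qquad\Big|\int_\Omega\big(Y(z)-Y(\one)\big)\de x\Big|\geq\frac{|\Omega|}4-C\eta .
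\]
The second inequality gives $\|z-\one\|_{L^1}\geq c-C\eta$. We also have $|a-1|\leq2|M(z)-1|-(a-1)$, and likewise for $b$. Therefore
\begin{equation}\label{moments}
\cM(z)\geq c-C\eta,\qquad|\cV(z)|\leq C\eta .
\end{equation}

\emph{Step 2: averaging.} Let $T^i_hy(x)\coloneqq\frac1{2h}\int_{-h}^hy(x+te_i)\,\de t$ and $h_k\coloneqq2^{-k}\eps/32$. Starting from $z^{K+1}\coloneqq z$, define
\[
w^k\coloneqq T^2_{h_k}z^{k+1},\qquad z^k\coloneqq T^1_{h_k}w^k,\qquad k=K,K-1,\dots,0 .
\]
Let $y=(y_1,y_2)$ be either $z^k$ with $k\leq K$, or $w^k$ with $k<K$. We claim that
\begin{equation}\label{compat}
\|\partial_2y_1\|_{L^1}+\|\partial_1y_2\|_{L^1}\leq C\eta/h_k .
\end{equation}
Indeed, $y=\varrho*z$ for a probability density $\varrho$ supported in $[-\frac\eps{16},\frac\eps{16}]^2$. One convolution factor of $\varrho$ is the uniform density on a square of side at least $h_k$, so $|D\varrho|(\R^2)\leq C/h_k$. By \eqref{budget2} and \eqref{close}, $Du^1=(a,0)\cL^2+R$ with $|R|(\Omega)\leq C\eta$. Hence $\partial_2a=\partial_1R_2-\partial_2R_1$ in $\Omega$, in the sense of distributions. Convolving with $\varrho$ gives the required bound for $\partial_2y_1$ on $\{x\in\Omega:\dist(x,\partial\Omega)>\eps\}$. The $\eps$-neighbourhood of $\partial\Omega$ has measure at most $C\eps\leq C\eta$, and there $|\nabla y|\leq C/h_k$. Elsewhere $y=\one$. The bound for $\partial_1y_2$ follows in the same way from $u^2$.

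\smallskip
\emph{Step 3: the coarsest scale.} We have $\kappa(x/\eps)=1$ on the horizontal strips $\{\dist(x_2/\eps,\frac12+\Z)<\frac18\}$. By \eqref{close}, the $L^1$ norm of $z^0-\one$ on the concentric strips of half the width is at most $C\eta$. Integrating $\partial_2z^0_1$ along vertical segments of length at most $\eps$ and using \eqref{compat}, we get $\|z_1^0-1\|_{L^1}\leq C\eta$. The vertical strips give the same bound for $z^0_2$. Thus
\begin{equation}\label{coarse}
\|z^0-\one\|_{L^1}\leq C\eta .
\end{equation}

\emph{Step 4: the finest scale.} Let $h\coloneqq h_K$ and let $S\subset\Omega$ be an open square of side $4h$. We apply Theorem~\ref{thm_korn} in $S$ to $(u^3,u^4)$ and to $(u^5,u^6)$. Their symmetrized gradients are bounded by $|\nabla u-\Phi(z)|$. The exceptional sets have measure at most
\[
\min\big\{16h^2,\ C\cH^1(S\cap S_u)^2\big\}\leq Ch\,\cH^1(S\cap S_u).
\]
Since $z$ takes values in $Z$, there is a constant $z_S\in Z$ with
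\[
\int_S|z-z_S|^2\de x\leq C\int_S|\nabla u-\Phi(z)|^2\de x+Ch\,\cH^1(S\cap S_u).
\]
Up to a constant, the right-hand side also bounds the integral of $|z^K-z|^2$ over the concentric square of side $2h$. We sum over a grid of such smaller squares. Those for which $S$ meets $\partial\Omega$ contribute at most $C\eps\leq C\eta^2$ in total. By \eqref{budget2}, $h\,\cH^1(S_u)\leq2^{-K}\eta^2/\delta\leq\eta^2$. Hence
\begin{equation}\label{fine}
\|z^K-z\|_{L^1}\leq C\|z^K-z\|_{L^2}\leq C\eta .
\end{equation}

\emph{Step 5: the intermediate scales.} Let $k<K$, $y=w^k$, and $\bar y=z^k=T^1_{h_k}y$. We apply \eqref{bregman} to the points $y(x+te_1)$ and $\bar y(x)$, average over $|t|<h_k$, and integrate in $x$. The term containing $\partial_aV$ has zero average in $t$. By \eqref{compat}, the last term contributes at most $Ch_k\|\partial_1y_2\|_{L^1}\leq C\eta$. H\"older's inequality on a fixed neighbourhood of $\Omega$ then gives
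\[
|\cM(y)-\cM(\bar y)|^3\leq C_1\big(\cV(y)-\cV(\bar y)\big)+C\eta,
\]
where $C_1$ depends only on $\Omega$. Exchanging the coordinates, we get the same inequality, with the same $C_1$, for $y=z^{k+1}$ and $\bar y=w^k$. We add these $2K$ inequalities. The terms containing $\cV$ telescope, so that
\[
|\cM(z^K)-\cM(z^0)|^3\leq(2K)^2\Big(C_1\big(\cV(z^K)-\cV(z^0)\big)+CK\eta\Big).
\]
By \eqref{moments}, \eqref{coarse}, and \eqref{fine},
\[
\cM(z^K)-\cM(z^0)\geq c-C\eta,\qquad|\cV(z^K)|+|\cV(z^0)|\leq C\eta .
\]
It follows that $(c-C\eta)_+^3\leq CK^3\eta$, and so $\eta\geq cK^{-3}$. This completes the proof of Theorem~\ref{thm_log}. \qed

\appendix
\section{Some known results}\label{app}

The two statements below are used only in Section~\ref{sec_log}. The first is the case $N=p=2$, on a square, of the Korn inequality of Cagnetti, Chambolle, and Scardia. By scaling, the constant does not depend on the square.

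\begin{theorem}[\cite{CCS}]\label{thm_korn}
There is $C>0$ with the following property. Let $S\subset\R^2$ be an open square, and let $v\in SBV(S;\R^2)$ satisfy $\nabla v\in L^2$ and $\cH^1(S_v)<+\infty$. Then there are a set $\omega\subset S$ and a skew-symmetric matrix $\Xi$ such that
\[
|\omega|\leq C\,\cH^1(S_v)^2,\qquad\int_{S\setminus\omega}|\nabla v-\Xi|^2\de x\leq C\int_S|\sym\nabla v|^2\de x .
\]
\end{theorem}

The second is the standard realization of laminates of finite order. It follows from \cite[Lemma~3.2]{MS} by cutting off and mollifying.

\begin{theorem}\label{thm_laminates}
Let $\pi$ be a probability measure on $\R^{2\times2}$ obtained from the Dirac mass at $\xi_0$ by finitely many splittings. Each splitting replaces an atom by two atoms with the same total mass and barycentre, whose difference has rank one. For every open square $S$ there are $\varphi_j\in C_c^\infty(S;\R^2)$ such that
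\[
\frac1{|S|}\int_Sf(\xi_0+\nabla\varphi_j)\,\de x\to\int f\,\de\pi\qquad\text{for every }f\in C(\R^{2\times2}).
\]
\end{theorem}

\end{document}
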